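\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,thm-restate}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}

\title{Infinite Families of Strong Uniquely Solvable Puzzles and Their Limits for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Infinite Families of SUSPs and Their Limits}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cohn, Kleinberg, Szegedy, and Umans derive bounds on the matrix multiplication exponent $\omega$ from strong uniquely solvable puzzles (SUSPs). Anderson and Le observed that a puzzle gives a much better bound when all its Cartesian powers are SUSPs, and found a sufficient condition for this. We find a necessary and sufficient one: the feasibility of a small linear program. The main step is a general theorem: in an $r$-partite $r$-uniform hypergraph with a perfect matching, any second fractional perfect matching yields a second perfect matching in some tensor power. Thus it is decidable in polynomial time whether all powers of a puzzle are SUSPs. In contrast, we show that deciding whether the puzzle itself is an SUSP is \coNP-complete.

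We also prove that the SUSP capacity is at most $(3/2)^{4/3}<1.718$. Hence the bounds of Cohn et al.\ on $\omega$ from SUSPs never go below $2.309$, and cannot match the recent bound of $9/4$. The constant $(3/2)^{4/3}$ is the best that can be obtained by applying a support functional to a tensor chosen independently of the puzzle, in a sense we make precise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponent $\omega$ is the infimum of the numbers $\tau$ such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ operations. Coppersmith and Winograd proved $\omega<2.376$ \cite{cw90}, and refinements of their method have reached $\omega<2.3712$ \cite{dupont26}. A different argument recently gave $\omega\le 9/4$ \cite{openai26}.

The group-theoretic framework of Cohn and Umans \cite{cu03,cksu05} turns bounding $\omega$ into a combinatorial problem. An \emph{$(s,k)$-puzzle} is a set $P\subseteq\{1,2,3\}^k$ of $s$ rows. It determines a tripartite hypergraph $H_P$, and it is a \emph{strong uniquely solvable puzzle} (SUSP) if $H_P$ has just one perfect matching. Large SUSPs of small width give fast algorithms, and an explicit infinite family gives $\omega<2.48$ \cite{cksu05}.

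Anderson, Ji, and Xu began a computer search for large SUSPs \cite{ajx23}. Anderson and Le \cite{al23} then noted that a puzzle is worth much more if it \emph{generates an infinite family}, meaning that all its Cartesian powers are SUSPs. They introduced the \emph{simplifiable} SUSPs, which have this property and can be recognized in polynomial time. A simplifiable $(23,7)$-puzzle gave them $\omega\le 2.505$.

That work leaves three questions: (i) which puzzles generate infinite families, (ii) whether SUSP verification is \coNP-complete, and (iii) whether SUSPs could compete with the best algorithms. For the last, it was known that they cannot prove $\omega=2$, but \cite{ajx23,al23} report knowing no concrete limit.

\subsection{Our Contributions}

We answer the first two questions, and we answer the third negatively with respect to the bound $9/4$.

A \emph{potential} for $P$ is a triple of functions $\phi_1,\phi_2,\phi_3:P\to\mathbb{Q}$ such that $\phi_1(u)+\phi_2(v)+\phi_3(w)$ is zero when $u=v=w$ and positive on every other edge $(u,v,w)$ of $H_P$.

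\begin{restatable}{theorem}{thmfamily}
\label{thm:family}
For an $(s,k)$-puzzle $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ generates an infinite family of SUSPs.
\item[(b)] $H_P$ has no nontrivial fractional perfect matching.
\item[(c)] $P$ has a potential.
\end{enumerate}
These conditions can be decided in time $\mathrm{poly}(s,k)$.
\end{restatable}

The substance of the theorem is that (a) implies (b). A fractional matching only gives a collection of edges that uses vertices several times, and we must remove every repetition exactly. Theorem~\ref{thm:integral} does this for hypergraphs of any uniformity, by a construction over a finite field. We also exhibit a $(4,6)$-puzzle that generates an infinite family and is not simplifiable.

Although all the powers of a puzzle can be tested at once, the first power alone is hard to test.

\begin{restatable}{theorem}{thmhard}
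\label{thm:hard}
Deciding whether a puzzle is an SUSP is \coNP-complete, even if each column contains at most two different symbols.
\end{restatable}

Next we bound the size of all SUSPs.

\begin{restatable}{theorem}{thmbound}
\label{thm:bound}
Every $(s,k)$-SUSP has $s\le e\,(3/2)^{4k/3}$. If it is local or generates an infinite family, then $s\le(3/2)^{4k/3}$. None of the bounds on $\omega$ supplied by Lemma~\ref{lem:omega} is smaller than $10\log_3 2-4>2.309$.
\end{restatable}

Lemma~\ref{lem:omega} collects the bounds from SUSPs used in \cite{cksu05,ajx23,al23}. Theorem~\ref{thm:bound} does not decide whether SUSPs can reach the older bound $2.3712$, and we leave that open. We do give evidence of two kinds. Theorem~\ref{thm:host} shows that a broad class of linear-algebraic arguments cannot improve the constant $(3/2)^{4/3}$. Proposition~\ref{prop:ordered} shows that puzzles with the structure of the record puzzle of \cite{al23} cannot beat the original construction of \cite{cksu05}.

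\subsection{Related Work}

A potential is a combinatorial degeneration, in the sense of Strassen \cite{str87}, of $H_P$ to its diagonal; see also \cite{cftz22}. The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) are standard. To our knowledge, the converse is new. Its use of linear spaces over finite fields to obtain exact decompositions is a familiar idea in design theory, for example in \cite{keevash14}. Theorem~\ref{thm:hard} is a short reduction from a known result on Latin squares \cite{ccs84,ys03}.

That SUSPs cannot prove $\omega=2$ follows from \cite{asu13,bccgnsu17}. The explicit upper bound on the capacity given in \cite{cksu05} is $3/2^{2/3}\approx1.890$, and the lower bound given there is $2^{2/3}\approx1.587$. Our constant can also be extracted from the slice rank of the group algebra of $\mathbb{Z}_2^{2k}$, in the spirit of \cite{bccgnsu17,alman21}, although we have not seen it stated. Our direct proof adapts the separator argument of Costa and Della Fiore \cite{cdf26} for sunflower-free families and uses the polynomial of Naslund and Sawin \cite{ns17}. The proof of Theorem~\ref{thm:host} borrows the idea of splitting costs from the quasi-additivity theorem of \cite{cdf26}.

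\subsection{Organization}

Section~\ref{sec:prelim} recalls the background. Section~\ref{sec:families} proves Theorem~\ref{thm:family}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Section~\ref{sec:bounds} contains the upper bounds on size, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. For a row $u\in[3]^k$ and a symbol $j\in[3]$, the \emph{$j$-piece} of $u$ is $u^j=\{i:u_i=j\}$. We identify a piece with its indicator vector.

\subsection{From Puzzles to Matchings}

An \emph{$r$-graph} over a finite set $U$ is a set $H\subseteq U^r$ of edges. An edge $(u,\dots,u)$ is a \emph{loop}, and all our $r$-graphs contain every loop. A \emph{perfect matching} is a set of edges in which each element of $U$ occurs exactly once in each of the $r$ positions. A \emph{fractional perfect matching} gives the edges nonnegative weights so that each element has total weight one in each position. Either kind of matching is \emph{trivial} if it uses only loops. The power $H^m$ is the $r$-graph over $U^m$ whose edges are the tuples that form an edge of $H$ in each of the $m$ coordinates.

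For a puzzle $P$, the $3$-graph $H_P$ consists of the triples $(u,v,w)\in P^3$ such that no column lies in exactly two of $u^1,v^2,w^3$. We use the matching form of the definition of an SUSP from \cite{ajx23}.

\begin{definition}
A puzzle $P$ is an \emph{SUSP} if $H_P$ has no nontrivial perfect matching. It is a \emph{local SUSP} if every edge of $H_P$ is a loop.
\end{definition}

Distinct rows of an SUSP have distinct $j$-pieces, since otherwise exchanging the two pieces gives a nontrivial matching. Concatenating $m$ rows of $P$ in all possible ways gives the $(s^m,km)$-puzzle $P^m$, and $H_{P^m}=(H_P)^m$.

Projecting $H_P$ onto two of its positions gives a directed graph on $P$, called a \emph{face}. Suppose a face has no arc leaving a set $S$, or no arc entering it. A \emph{simplification step} deletes all edges of $H_P$ whose arc in that face crosses between $S$ and $P\setminus S$. The puzzle is \emph{simplifiable} if repeated steps can delete all edges other than the loops. Simplifiable puzzles generate infinite families \cite{al23}.

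\subsection{From SUSPs to Matrix Multiplication}

The \emph{capacity} of an infinite family of $(s(k),k)$-SUSPs is $\lim s(k)^{1/k}$, and the \emph{SUSP capacity} is the largest such value. Put
\[
\beta(c)=\min_{m\in\mathbb{N},\,m\ge3}\ \frac{3(\log m-\log c)}{\log(m-1)}.
\]

\begin{lemma}[{\cite[Corollary 3.6]{cksu05}}]
\label{lem:omega}
We have $\omega\le\beta(c)$ if $c$ is the capacity of a family of SUSPs, or if $c=(s!)^{1/(sk)}$ and an $(s,k)$-SUSP exists.
\end{lemma}

If $P$ generates an infinite family, the first case applies with the larger value $c=s^{1/k}$.

\begin{proposition}[{\cite[Proposition 6.3]{cksu05}}]
\label{prop:local}
If there is an $(s,k)$-SUSP, then there is a local $(s!,sk)$-SUSP.
\end{proposition}

\section{Potentials Characterize Infinite Families of SUSPs}
\label{sec:families}

\subsection{Making Fractional Matchings Integral}

\begin{theorem}
\label{thm:integral}
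Let $r\ge2$, and let $H$ be an $r$-graph containing every loop. If $H$ has a nontrivial fractional perfect matching, then some power $H^m$ has a nontrivial perfect matching.
\end{theorem}

The idea is as follows. Symmetrizing the fractional matching gives a set of edges in a power of $H$ that covers certain vertices $N$ times each. We replace each coordinate by a long block that holds a background symbol everywhere except in at most one place. Recording these places turns each vertex into a vector space. We cut $N$ parallel hyperplanes out of that space and give one to each incident edge. Linear algebra then matches the hyperplanes along each edge exactly.

\begin{proof}
Let $U$ be the domain of $H$. The fractional perfect matchings form a rational polytope, so one of them is rational and nontrivial. Clearing denominators gives a list $e_1,\dots,e_M$ of edges, not all loops, in which the multiset $\mu$ of $j$-th entries is the same for every $j\in[r]$.

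Suppose two positions $j\ne l$ agree in every $e_i$. Keep only the edges of $H$ that agree in these positions, and delete position $l$. The list still contains a non-loop, so $r-1\ge2$, and the conclusion for the resulting $(r-1)$-graph implies it for $H$. We may therefore assume that any two positions differ in some $e_i$. After repeating the list $r$ times, they differ for at least $r$ values of $i$.

\smallskip\noindent\emph{Step 1: a regular cover.}
Let $\mathcal{A}=U\times[M]$ be a set of \emph{slots}. The \emph{background} of the slot $a=(p,i)$ is $b(a)=p$. A \emph{pattern} is a map $\pi:\mathcal{A}\to U$ such that $\pi(p,\cdot)$ lists the multiset $\mu$ for every $p\in U$. Its \emph{support} is $I(\pi)=\{a:\pi(a)\ne b(a)\}$. All supports have the same size $n=M(|U|-1)$.

A \emph{frame} is a tuple of patterns $(\pi_1,\dots,\pi_r)$ of the form
\[
\pi_j(p,i)=\bigl(e_{\sigma_p(i)}\bigr)_j,
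\]
where each $\sigma_p$ is a permutation of $[M]$. Thus $(\pi_1(a),\dots,\pi_r(a))\in H$ for every slot $a$. The group $\mathrm{Sym}_{[M]}^{\,U}$ preserves the set of frames and acts transitively on patterns. Hence each pattern is the $j$-th member of exactly $N$ frames, where $N\ge1$ depends on neither the pattern nor $j$.

Given a frame, write $I_j=I(\pi_j)$ and $I=I_1\cup\dots\cup I_r$. We claim that
\begin{equation}
\label{eq:private}
|I_l\setminus I_j|\ge r\qquad(l\ne j).
\end{equation}
Indeed, if $(e_i)_j=p\ne(e_i)_l$, then the slot $(p,\sigma_p^{-1}(i))$ lies in $I_l\setminus I_j$, and different values of $i$ give different slots. In particular, the patterns in a frame are distinct.

\smallskip\noindent\emph{Step 2: from patterns to words.}
Let $\F$ be a finite field, to be chosen large. Put $m=|\mathcal{A}|\,|\F|$, and index the coordinates of $U^m$ by $\mathcal{A}\times\F$. For a pattern $\pi$ and $f\in\F^{I(\pi)}$, define $w(\pi,f)\in U^m$ by
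\[
w(\pi,f)_{(a,x)}=
\begin{cases}
\pi(a)&\text{if $a\in I(\pi)$ and $x=f_a$,}\\
b(a)&\text{otherwise.}
\end{cases}
\]
The word determines both $\pi$ and $f$. For every frame and every $f\in\F^I$,
\begin{equation}
\label{eq:edge}
\bigl(w(\pi_1,f|_{I_1}),\dots,w(\pi_r,f|_{I_r})\bigr)
\end{equation}
is an edge of $H^m$. To see this, note that at a coordinate $(a,f_a)$ with $a\in I$ it equals $(\pi_1(a),\dots,\pi_r(a))$, and at every other coordinate it is a loop. The edge \eqref{eq:edge} is not a loop, because the $\pi_j$ are distinct.

\smallskip\noindent\emph{Step 3: choosing hyperplanes.}
We choose for each pattern a vector $\lambda_\pi\in\F^{\mathcal{A}}$, zero outside $I(\pi)$, with the following property.
\begin{quote}
$(*)$ For every frame and every $j$, the restrictions of the $r-1$ vectors $\lambda_{\pi_l}$, $l\ne j$, to $I\setminus I_j$ are linearly independent.
\end{quote}
Regard the entries $\lambda_\pi(a)$, $a\in I(\pi)$, as indeterminates. For a given frame and $j$, use \eqref{eq:private} to pick distinct slots $a_l\in I_l\setminus I_j$, $l\ne j$. The matrix $(\lambda_{\pi_l}(a_{l'}))_{l,l'\ne j}$ has indeterminates on its diagonal, and its nonzero entries are distinct indeterminates. So its determinant is a nonzero polynomial over every field. The product of all these determinants has degree independent of $\F$. For large $\F$ it is nonzero at some point, which gives $(*)$.

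We also take $|\F|\ge\max(r,N)$ and fix distinct $\kappa_1,\dots,\kappa_N\in\F$. By $(*)$, each $\lambda_\pi$ is nonzero. Hence the sets
\[
Q(\pi,t)=\Bigl\{f\in\F^{I(\pi)}:\sum_{a\in I(\pi)}\lambda_\pi(a)f_a=\kappa_t\Bigr\},\qquad t\in[N],
\]
are disjoint affine spaces of dimension $n-1$. For each $\pi$ and $j$, number the frames whose $j$-th member is $\pi$ from $1$ to $N$. Every frame thereby receives $r$ numbers $t_1,\dots,t_r$.

\smallskip\noindent\emph{Step 4: matching the hyperplanes.}
Fix a frame, and consider the affine space
\[
L=\{f\in\F^I: f|_{I_j}\in Q(\pi_j,t_j)\text{ for all }j\}.
\]
Each restriction map $L\to Q(\pi_j,t_j)$ is onto. Indeed, once $f|_{I_j}$ is prescribed, $(*)$ lets us solve the other $r-1$ equations using the coordinates in $I\setminus I_j$.

The linear parts of these $r$ maps therefore have kernels of equal dimension, and so the kernels have a common complement. To build one, note that a vector space over $\F$ is not a union of $r\le|\F|$ proper subspaces. Choose a vector outside all the kernels, add it to each of them, and repeat. Let $S\subseteq L$ be a translate of the common complement. Then each restriction map $S\to Q(\pi_j,t_j)$ is a bijection.

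Now take the edges \eqref{eq:edge} for all frames and all $f$ in the corresponding set $S$. In each position, they cover every word of
\[
\{w(\pi,f):\pi\text{ a pattern},\ f\in Q(\pi,1)\cup\dots\cup Q(\pi,N)\}
\]
exactly once, and they cover no other word. Adding the loops at all other words gives a nontrivial perfect matching of $H^m$.\qed
\end{proof}

\subsection{The Characterization}

\thmfamily*

\begin{proof}
Theorem~\ref{thm:integral} shows that (a) implies (b).

Assume (b). To each non-loop edge $(u,v,w)$ associate the vector $(\delta_v-\delta_u,\delta_w-\delta_u)\in\mathbb{Q}^P\times\mathbb{Q}^P$, where $\delta_u$ is the indicator of $u$. Suppose a nonnegative combination of these vectors, with coefficients not all zero, vanishes. Then each row receives the same weight in all three positions. Scaling down and adding loops gives a nontrivial fractional perfect matching, contrary to (b). By Gordan's theorem of the alternative, there are therefore $\phi_2,\phi_3\in\mathbb{Q}^P$ with
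\[
\phi_2(v)-\phi_2(u)+\phi_3(w)-\phi_3(u)>0
\]
on all non-loop edges. Setting $\phi_1=-\phi_2-\phi_3$ gives (c).

Assume (c). Summing the potential over the $m$ coordinates gives a potential for $P^m$. Every perfect matching of $H_{P^m}$ has the same total potential as the trivial one, namely zero. So it consists of loops, and (a) holds.

Finally, by scaling, ``positive'' in (c) may be replaced by ``at least one''. This is a linear program with $3s$ variables, at most $s^3$ constraints, and $0/1$ data. It can be constructed and solved in polynomial time.\qed
\end{proof}

Thus a puzzle with a potential gives $\omega\le\beta(s^{1/k})$, and no other puzzle obtains this bound by generating an infinite family. Discarding a constant fraction of the rows of the powers does not help either.

\begin{corollary}
If an $(s,k)$-puzzle $P$ has no potential, then the largest SUSP contained in $P^n$ has size $o(s^n)$ as $n\to\infty$.
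\end{corollary}

\begin{proof}
Choose $m$ such that $H_{P^m}$ has a nontrivial perfect matching. Let $P'\subseteq P^n$ have density at least $\delta>0$. Fix fewer than $m$ coordinates, keeping density at least $\delta$, so that the number of remaining coordinates is a multiple of $m$. For large $n$, the density Hales--Jewett theorem \cite{fk91} gives a combinatorial line in $P'$ over the alphabet $P^m$. The matching transfers to this line, using loops in its constant coordinates. It extends to $P'$ by loops, so $P'$ is not an SUSP.\qed
\end{proof}

\subsection{Potentials Are Stronger Than Simplification}

\begin{proposition}
There is a $(4,6)$-puzzle that generates an infinite family of SUSPs and is not simplifiable.
\end{proposition}

\begin{proof}
Consider the following rows and functions.
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}r@{\quad}r@{\quad}r}
\toprule
name & row & $\phi_1$ & $\phi_2$ & $\phi_3$\\
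\midrule
$a$ & 231311 & $-5$ & $1$ & $4$\\
$b$ & 312322 & $-1$ & $-3$ & $4$\\
$c$ & 323113 & $-2$ & $2$ & $0$\\
$d$ & 132233 & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The non-loop edges are $acb$, $bca$, $bcd$, $cda$, $cdb$, $dab$, $dac$, $dba$. Their sums are $1,5,1,2,2,5,1,1$, so $(\phi_1,\phi_2,\phi_3)$ is a potential.

The face on positions $1,2$ contains the cycles $a\to c\to d\to a$ and $b\to c\to d\to b$. The face on positions $1,3$ contains $a\to b\to d\to c\to a$. The face on positions $2,3$ contains $a\to c\to d\to b\to a$. All three faces are strongly connected, so no simplification step deletes an edge.\qed
\end{proof}

\section{SUSP Verification Is \coNP-Complete}
\label{sec:hard}

We use the following result \cite{ccs84,ys03}: given a partial Latin square and one completion of it, deciding whether there is a second completion is \NP-complete.

\thmhard*

\begin{proof}
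A nontrivial matching witnesses that a puzzle is not an SUSP, so the problem is in \coNP.

Take a partial Latin square of order $n\ge2$ and a completion. For each empty cell $(x,y)$, filled with $z$ in the completion, form a row $u$ of three blocks of length $\lceil\log_2n\rceil$. The blocks are binary encodings of $x$, $y$, $z$ over the alphabets $\{1,2\}$, $\{2,3\}$, $\{3,1\}$, respectively. Write $x(u),y(u),z(u)$ for the encoded values, and let $P$ be the resulting puzzle. Any two of these three values determine $u$.

In a column $i$ of the first block, the condition for $(u,v,w)$ to be an edge says that $u_i=1$ implies $v_i=1$. In a perfect matching, $u$ and $v$ each range over all of $P$, so counting ones forces $u_i=v_i$ on every edge of the matching. The other blocks are symmetric. Thus every edge of a perfect matching satisfies
\begin{equation}
\label{eq:latin}
x(u)=x(v),\qquad y(v)=y(w),\qquad z(w)=z(u).
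\end{equation}
Conversely, every triple satisfying \eqref{eq:latin} is an edge.

Associate to such a triple the entry $(x(u),y(v),z(w))$. This entry has the $(x,z)$-pair of $u$, the $(x,y)$-pair of $v$, and the $(y,z)$-pair of $w$, and so it determines the triple. The pairs of the rows of $P$ are exactly those missing from the partial square. Hence perfect matchings correspond bijectively to sets of entries that supply each missing pair once and no other pair, that is, to completions. So $P$ is an SUSP if and only if the given completion is the only one.\qed
\end{proof}

\section{Upper Bounds on Maximum SUSP Size}
\label{sec:bounds}

\subsection{A Bound for All SUSPs}

Let $P$ be a local $(s,k)$-SUSP, and fix an order on its rows. For $R\subseteq[k]$ and $j\in[3]$, put $P_j(R)=\{v\in P:v^j\subseteq R\}$. The \emph{$j$-successors} of $v\in P_j(R)$ are the later rows of $P_j(R)$ if $j\in\{1,3\}$, and the earlier rows of $P_j(R)$ if $j=2$.

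Let $d_j(v,R)$ be the least degree of a rational polynomial on $\{0,1\}^R$ that is nonzero at $v^j$ and vanishes at the $j$-pieces of all $j$-successors of $v$. Such a polynomial exists because the pieces are distinct. The next two lemmas are ordered versions of \cite[Lemmas 2.2 and 2.3]{cdf26}.

\begin{lemma}
\label{lem:count}
For all $j$ and $R$, we have $\sum_{v\in P_j(R)}4^{-d_j(v,R)}\le(5/4)^{|R|}$.
\end{lemma}

\begin{proof}
Let $N_t$ be the number of rows with $d_j(v,R)\le t$. Their polynomials have a triangular evaluation matrix with nonzero diagonal, so $N_t\le\sum_{i\le t}\binom{|R|}{i}$. The sum in the lemma equals $\frac34\sum_{t\ge0}4^{-t}N_t$, which is at most $\sum_i\binom{|R|}{i}4^{-i}$.\qed
\end{proof}

\begin{lemma}
\label{lem:degree}
For all $u\in P$ and $Q\subseteq[k]$, we have $\sum_{j=1}^3d_j(u,u^j\cup Q)\le|Q|$.
\end{lemma}

\begin{proof}
Write $R_j=u^j\cup Q$ and $d_j=d_j(u,R_j)$, and let
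\[
F(x,y,z)=\prod_{i\in Q}(2-x_i-y_i-z_i).
\]
Take rows $v_j\in P_j(R_j)$. A column outside $Q$ lies in at most one of the pieces $v_j^j$. Hence $F(v_1^1,v_2^2,v_3^3)\ne0$ exactly when $(v_1,v_2,v_3)\in H_P$. Since $P$ is local, this means $v_1=v_2=v_3$, and then the value is $1$.

By the minimality of $d_j$, on polynomials of degree less than $d_j$, evaluation at $u^j$ is a linear combination of evaluations at the pieces of the $j$-successors of $u$. So there is a combination $\ell_j$ of evaluations at $u$ and its $j$-successors that has coefficient $1$ at $u$ and kills all polynomials of degree less than $d_j$.

The row $u$ is the only one used by both $\ell_1$ and $\ell_2$. Therefore $(\ell_1\otimes\ell_2\otimes\ell_3)(F)=1$. Some monomial of $F$ must then have degree at least $d_j$ in the $j$-th group of variables for every $j$. As $F$ has degree $|Q|$, the lemma follows.\qed
\end{proof}

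\thmbound*

\begin{proof}
First let $P$ be local, and put $S_j(u)=\sum_{R\supseteq u^j}4^{-d_j(u,R)}$. By Lemma~\ref{lem:count},
\begin{equation}
\label{eq:upper}
\sum_{u\in P}S_j(u)\le\sum_{R\subseteq[k]}(5/4)^{|R|}=(9/4)^k.
\end{equation}
Fix $u$, and put each column in $Q$ independently with probability $1/3$. The random set $R_j=u^j\cup Q$ has a law $p_j$ that is positive on every superset of $u^j$. Its entropy is $(k-|u^j|)\eta$, where $\eta=\log3-\frac23\log2$. By Jensen's inequality,
\[
\log S_j(u)=\log\mathbb{E}\,\frac{4^{-d_j(u,R_j)}}{p_j(R_j)}
\ge(k-|u^j|)\eta-\mathbb{E}\,d_j(u,R_j)\log4.
\]
Summing over $j$ and applying Lemma~\ref{lem:degree} gives
\[
\log\bigl(S_1(u)S_2(u)S_3(u)\bigr)\ge2k\eta-\tfrac k3\log4=k\log(9/4).
\]
Hence $\frac13\sum_jS_j(u)\ge(9/4)^{k/3}$. Comparing with \eqref{eq:upper} yields $s\le(9/4)^{2k/3}=c_0^k$, where $c_0=(3/2)^{4/3}$.

For an arbitrary SUSP, Proposition~\ref{prop:local} now gives $s/e\le(s!)^{1/s}\le c_0^k$. If all powers of $P$ are SUSPs, then $s^m\le e\,c_0^{km}$ for every $m$, so $s\le c_0^k$.

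It follows that every $c$ in Lemma~\ref{lem:omega} is at most $c_0$, so $\beta(c)\ge\beta(c_0)$. Let $3\tau=10\log_32-4$. The function $m\mapsto m/(m-1)^\tau$ decreases up to $m=1/(1-\tau)\in(4,5)$ and then increases. It equals $c_0=1.7170\ldots$ at $m=4$ and exceeds $1.719$ at $m=5$. So it is at least $c_0$ at every integer $m\ge3$, which gives $\beta(c_0)=3\tau$.\qed
\end{proof}

\subsection{The Constant Is Optimal for Support Functionals}

One might hope to improve Theorem~\ref{thm:bound} by using another polynomial, field, or group. The following definition describes a class of such arguments.

\begin{definition}[Host]
A \emph{host} of width $k$ is a trilinear form $T$ on finite-dimensional spaces $V_j=\bigoplus_{A\subseteq[k]}V_{j,A}$, $j\in[3]$, over any field, that vanishes on $V_{1,A}\times V_{2,B}\times V_{3,C}$ whenever some column lies in exactly two of $A,B,C$. For $u\in[3]^k$, let $T_u$ be its restriction to $V_{1,u^1}\times V_{2,u^2}\times V_{3,u^3}$.
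\end{definition}

Fix a probability vector $\theta=(\theta_1,\theta_2,\theta_3)$. Given bases of the $V_j$, positive \emph{costs} $c_j$ on the basis vectors are \emph{admissible} if
\[
T(b_1,b_2,b_3)\ne0\ \Longrightarrow\ \prod_jc_j(b_j)^{\theta_j}\ge1.
\]
Let $L_j$ be the total cost of the basis of $V_j$. Strassen's \emph{upper support functional} $\zeta^\theta(T)$ is the infimum of $\prod_jL_j^{\theta_j}$ over all bases and admissible costs, with $\zeta^\theta(0)=0$. This is the minimax dual of its definition by entropy; compare \cite[Section 3.1]{cdf26}. The functional is monotone under restriction and additive on direct sums \cite{str91}.

If $P$ is a local SUSP, then $T$ restricts to $\bigoplus_{u\in P}T_u$, so $\sum_{u\in P}\zeta^\theta(T_u)\le\zeta^\theta(T)$. Call a row \emph{balanced} if each symbol occurs $k/3$ times in it. When all rows of $P$ are balanced, averaging over column permutations gives
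\begin{equation}
\label{eq:host}
|P|\cdot\mathbb{E}_u\,\zeta^\theta(T_u)\le\zeta^\theta(T),
\end{equation}
where $u$ is a uniformly random balanced row.

For example, take $\theta$ uniform and let $T(g,h,l)$ be the indicator of $g+h+l=0$ on $(\mathbb{Z}_2^2)^k$, over $\F_2$. Sort the group elements by their sets of zero coordinates. Each balanced $T_u$ is a matrix multiplication tensor with $\zeta^\theta(T_u)=3^{2k/3}$, while $\zeta^\theta(T)\le(3/2^{2/3})^{2k}$ \cite{str91}. So \eqref{eq:host} again gives $|P|\le(3/2)^{4k/3}$. No host improves on this by more than a factor of $k+1$.

\begin{theorem}
\label{thm:host}
Let $3\mid k$. For every host $T$ of width $k$ and every $\theta$,
\[
\zeta^\theta(T)\ \ge\ \binom{k}{k/3}\Bigl(\frac34\Bigr)^{k/3}\,\mathbb{E}_u\,\zeta^\theta(T_u)
\ \ge\ \frac{(3/2)^{4k/3}}{k+1}\,\mathbb{E}_u\,\zeta^\theta(T_u).
\]
\end{theorem}

We first treat a single column.

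\begin{lemma}
\label{lem:split}
Let $T$ be a host of width one, with admissible costs of totals $L_1,L_2,L_3$. There are $X_j,Y_j\ge0$ with $\frac34X_j+Y_j\le L_j$ such that, for each $\ell\in[3]$, the form $T_\ell$ has admissible costs of total $X_\ell$ in argument $\ell$ and $Y_j$ in each argument $j\ne\ell$.
\end{lemma}

\begin{proof}
Write $V_j=U_j\oplus W_j$ with $U_j=V_{j,\{1\}}$ and $W_j=V_{j,\emptyset}$. We work in one argument and drop $j$.

Define $c(x)$ to be the largest cost of a basis vector occurring in $x$, with $c(0)=0$. By multilinearity, the admissibility inequality then holds for arbitrary vectors. The subspaces $V^{\le\lambda}=\{x:c(x)\le\lambda\}$ form a filtration; define $V^{<\lambda}$ similarly. A basis is \emph{adapted} to a filtration if each member of the filtration is spanned by a subset of the basis.

Choose a basis of $U$ adapted to $c$, and let $X$ be its total cost. On $W$ there are two filtrations, given by $c$ and by the quotient cost $\bar c(d)=\min_{u\in U}c(d+u)\le c(d)$. Any two filtrations have a common adapted basis, say $d_1,\dots,d_n$. Give $d_i$ the new cost $\sqrt{c(d_i)\bar c(d_i)}$, and let $Y$ be the total of these. Counting dimensions in the filtrations of $U$ and $V/U$ gives
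\[
L=X+\sum_i\bar c(d_i).
\]

Fix $\lambda$, and consider the $d_i$ with $\bar c(d_i)<c(d_i)=\lambda$. They are linearly independent modulo $V^{<\lambda}$, and each is congruent modulo $V^{<\lambda}$ to a vector of $U\cap V^{\le\lambda}$. So the basis of $U$ has at least as many vectors of cost $\lambda$. Hence the sum of $c(d_i)$ over all $i$ with $\bar c(d_i)<c(d_i)$ is at most $X$. Since $\sqrt{ab}-b\le a/4$ for $a,b\ge0$, we obtain
\[
Y\le\sum_i\bar c(d_i)+\tfrac14X=L-\tfrac34X.
\]

It remains to check admissibility, and by symmetry we do so for $T_1$. Suppose $T(u,d,d')\ne0$ with $u\in U_1$, $d\in W_2$, $d'\in W_3$. Because $T$ is a host, this value is unchanged by adding a vector of $U_2$ to $d$. It is also unchanged by instead adding a vector of $U_3$ to $d'$. Therefore
\[
c_1(u)^{\theta_1}\bar c_2(d)^{\theta_2}c_3(d')^{\theta_3}\ge1
\quad\text{and}\quad
c_1(u)^{\theta_1}c_2(d)^{\theta_2}\bar c_3(d')^{\theta_3}\ge1.
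\]
The geometric mean of these inequalities is the one required.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:host}]
Fix admissible costs for $T$ with totals $L_j$. View $T$ as a host of width one by grouping the summands according to the first column. The three restrictions in Lemma~\ref{lem:split} are hosts on the remaining columns, so we can iterate. For each word $w$ over $[3]$ of length at most $k$, we obtain admissible costs for the corresponding restriction. Their totals $L_j(w)$ satisfy
\begin{equation}
\label{eq:tree}
\tfrac34L_j(wj)+L_j(w\ell)\le L_j(w)\qquad(\ell\ne j,\ |w|<k).
\end{equation}

Fix $j$ and a word $g$ that contains each of the other two symbols $k/3$ times. For $A\subseteq[k]$ of size $k/3$, let $u(A,g)$ be the row with $j$ on $A$ and with $g$, in order, on the other columns. In the tree of prefixes of these rows, the only possible children of a node $w$ are $wj$ and $w\ell$, where $\ell$ is the next unused letter of $g$. Applying \eqref{eq:tree} throughout this tree gives
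\[
(3/4)^{k/3}\sum_AL_j(u(A,g))\le L_j.
\]
Each balanced row comes from exactly one pair $(A,g)$. Averaging over $g$ therefore gives $\binom{k}{k/3}(3/4)^{k/3}\,\mathbb{E}_uL_j(u)\le L_j$. By H\"older's inequality,
\[
\mathbb{E}_u\,\zeta^\theta(T_u)\le\mathbb{E}_u\prod_jL_j(u)^{\theta_j}\le\prod_j\bigl(\mathbb{E}_uL_j(u)\bigr)^{\theta_j}.
\]
Combining these and taking the infimum over the original costs proves the first inequality. The second follows from $\binom{k}{k/3}\ge(3/2^{2/3})^k/(k+1)$.\qed
\end{proof}

The theorem concerns the averaged bound \eqref{eq:host}. It does not cover hosts tailored to a particular puzzle, or tensor invariants other than the $\zeta^\theta$.

\subsection{A Sharper Bound for Column-Ordered SUSPs}

Fix an order on the columns. A row $u$ \emph{branches for symbol $j$} at column $i$ if the $j$-piece of some other row agrees with $u^j$ before column $i$ and differs from it at column $i$. Call a puzzle \emph{column-ordered} if, for some order, no row branches for all three symbols at the same column.

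\begin{proposition}
\label{prop:ordered}
Every column-ordered $(s,k)$-SUSP has $s\le2^{2k/3}$.
\end{proposition}

\begin{proof}
Let $b_j(u)$ count the columns at which $u$ branches for $j$. The $j$-pieces are distinct, so the bits of $u^j$ in these columns form a prefix-free code as $u$ ranges over the rows. By Kraft's inequality and convexity, the average of $b_j(u)$ is at least $\log_2s$. Since $b_1(u)+b_2(u)+b_3(u)\le2k$ for every row, $3\log_2s\le2k$.\qed
\end{proof}

Puzzles with at most two symbols per column are column-ordered, so this extends the bound of \cite[Corollary 3.9]{cksu05} for such SUSPs. The class is also closed under products. Direct inspection shows that it contains the $(14,6)$-SUSP of \cite{al23}, in the column order $1,6,5,4,3,2$. It contains their record $(23,7)$-SUSP as well, in the order $1,2,4,7,5,3,6$. No puzzle of this kind gives a bound below $\beta(2^{2/3})>2.478$ through Lemma~\ref{lem:omega}.

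\section{Conclusions}
\label{sec:conclusion}

A puzzle generates an infinite family of SUSPs exactly when it has a potential. Linear programming is therefore a complete test for this property, while simplification is an incomplete one. General SUSP verification is \coNP-complete, and the bounds on $\omega$ that Lemma~\ref{lem:omega} derives from SUSPs stay above $2.309$.

Several problems remain. We have not determined the SUSP capacity. Reaching $\omega<2.3712$ through Lemma~\ref{lem:omega} would need capacity above $1.67$, and Theorem~\ref{thm:host} shows that \eqref{eq:host} cannot exclude this. We have also not settled the conjecture of Anderson and Le that whenever an $(s,k)$-SUSP exists, a simplifiable one does too. Theorem~\ref{thm:family} suggests a weaker version, asking only for an $(s,k)$-puzzle with a potential. Finally, the power $m$ in Theorem~\ref{thm:integral} is very large, and it would be interesting to know how large it must be.

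\end{document}
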